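\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\par\smallskip\noindent}

\begin{document}

\begin{center}
{\Large\textbf{Strong Approximation of Sample Quantiles by a Wiener Process:
Beyond the Bahadur--Kiefer Rate to the Optimal Exponent $1/8$}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
Let $V_n(t)$ be the $t$-quantile of the first $n$ terms of an i.i.d.\ uniform
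sequence. The Bahadur--Kiefer representation approximates the sequence
$n\{t-V_n(t)\}$ by a Wiener process with error $n^{1/4+o(1)}$. Deheuvels proved
that the exponent $1/4$ is optimal when all levels $t$ are treated at once. We
show that at a fixed level the optimal exponent is $1/8$. There is a coupling
whose error is $O(n^{1/8})$ in every $L^p$, $p<\infty$, and
$O(n^{1/8}\log^3n)$ almost surely, and no coupling has error $o(n^{1/8})$. For
$m$ equally spaced levels, the best root-mean-square error up to time $N$ has
exact order $N^{1/8}\min(m,\sqrt N)^{1/4}$. The coupling comes from a diffusion
on path space that preserves Wiener measure and whose noise reproduces the
Bahadur remainder. The lower bounds use the independence of ranks and spacings.
As an application, we obtain the same optimal exponent for Kaplan--Meier
quantiles under random right censoring.

\section{Introduction}

\noindent Gaussian couplings for empirical and quantile processes are of two
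kinds. Those of the first kind attach a Brownian bridge to each sample size and
say nothing about the joint law of these bridges. Those of the second kind use
one Gaussian process for all sample sizes. The second kind is needed to transfer
almost sure limit theorems and to calibrate procedures that inspect the data
repeatedly; see \cite{WS24,CHR26} for recent examples. This paper determines the
best accuracy of such couplings for sample quantiles at prescribed levels.

\smallskip
\noindent Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$. Write
$\mathbb U_n$ for the empirical distribution function of the first $n$ of them
and $V_n(t):=U_{\lceil nt\rceil:n}$ for their $t$-quantile. The empirical and
quantile processes are
\[
\alpha_n(t):=\sqrt n\{\mathbb U_n(t)-t\},\qquad
\beta_n(t):=\sqrt n\{t-V_n(t)\},
\]
and $\beta_n(s;t):=\beta_n(t)-\beta_n(t-s)$ is the quantile increment ending at
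$t$. A Kiefer process is a continuous centered Gaussian process on
$[0,1]\times[0,\infty)$ with
\[
\E K(t,x)K(t',x')=(t\wedge t'-tt')(x\wedge x').
\]
Thus $K(t,\cdot)$ is $\sqrt{t(1-t)}$ times a standard Wiener process. We write
$\|\cdot\|_p$ for the norm of $L^p(\PP)$.

\smallskip
\noindent For couplings of the first kind, $\alpha_n$ and $\beta_n$ behave
alike. Each is within $O(n^{-1/2}\log n)$ of a Brownian bridge
\cite{KMT75,CR78}, and weighted versions are given in \cite{CsCsHM86}. For
couplings of the second kind they differ. The exponential inequality of
Koml\'os, Major and Tusn\'ady \cite[Theorem~4]{KMT75}, proved in detail in
\cite{CLB98}, provides a Kiefer process $K^\circ$ with
\begin{equation}\label{kmt}
\Bigl\|\sup_{0\le t\le1}|\sqrt n\,\alpha_n(t)-K^\circ(t,n)|\Bigr\|_p
\le Cp\log^2(2n),\qquad n\ge1,\ p\ge2.
\end{equation}
For the quantile process, Cs\"org\H{o} and R\'ev\'esz \cite{CR78} obtained only
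\begin{equation}\label{cr}
\sup_{0<t<1}|\sqrt n\,\beta_n(t)-K^\circ(t,n)|
=O\bigl(n^{1/4}(\log n)^{1/2}(\log\log n)^{1/4}\bigr)\quad\text{a.s.}
\end{equation}
Deheuvels showed that no other Kiefer process does better, first up to
logarithmic factors \cite{D97} and then exactly \cite{D98}. He also showed
\cite{D00} that smaller errors are possible with iterated Kiefer processes,
which are not Gaussian.

\smallskip
\noindent At a fixed level $t$, the theorems of Bahadur \cite{B66} and Kiefer
\cite{K67} give
\begin{equation}\label{bk}
\sqrt n\,\beta_n(t)-K^\circ(t,n)=O\bigl(n^{1/4}(\log\log n)^{3/4}\bigr)
\quad\text{a.s.},
\end{equation}
and this order is exact for $K^\circ$. We know of no earlier Wiener
approximation of the sequence $\sqrt n\,\beta_n(t)$ with an exponent below
$1/4$.

\smallskip
\noindent Our starting point is the paper of Necir \cite{N26}. It uses couplings
of the first kind that are adapted to a fixed point $t$, and with them
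approximates $\beta_n(s;t)$ on a finer scale than the results that are uniform
in $t$. This suggests two questions. Does fixing the level also help when the
approximation must hold jointly in $n$? If so, how does the gain disappear as
more levels are added? We answer both. At one level the optimal exponent is
$1/8$. For several levels the optimal error is governed by the smallest gap
between them, and it reaches the order $n^{1/4}$ when that gap is $n^{-1/2}$.

\smallskip
\noindent The exponent has a simple heuristic explanation. Put
$\varepsilon=N^{-1/4}$. For $n$ of order $N$, the rescaled path of the sample
quantile resembles $b+\varepsilon W(b)$. Here $b$ is a Brownian motion, and $W$
is an independent Brownian motion in space that records the irregular positions
of the observations near $t$. Discarding $\varepsilon W(b)$ gives \eqref{bk}.
But most of this term cannot be detected from the path. Over a distance $r$ it
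distorts the quantiles of the occupation measure by $\varepsilon r^{1/2}$,
whereas their Brownian fluctuation is $r^{3/2}$. The distortion is visible only
for $r\le\varepsilon$, where its size is at most $\varepsilon^{3/2}$. Finally,
$\sqrt N\varepsilon^{3/2}=N^{1/8}$.

\smallskip
\noindent The upper bound requires a new Brownian motion that contains the term
$\varepsilon W(b)$. We move the whole path by a diffusion whose noise is this
term, and add a drift that keeps Wiener measure invariant. An antisymmetric
matrix field can be used to change the drift without changing the invariant
law, a device familiar from nonreversible Langevin sampling
\cite{HHS93,MCF15}. We choose it so that fine dyadic coefficients correct for
coarse ones, and never the reverse. This ordering is an infinitesimal analogue
of the one in \cite{KMT75}.

\smallskip
\noindent For a nonempty set $T=\{t_1<\cdots<t_m\}\subset(0,1)$, put $t_0=0$,
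$t_{m+1}=1$, and
\[
d=d(T):=\min_{0\le i\le m}(t_{i+1}-t_i),\qquad
\rho_n(d):=\min\{n^{1/8}d^{-1/4},\,n^{1/4}\}.
\]
The main result follows. It is applied to censored data in Section~\ref{S2} and
proved in Section~\ref{S3}.

\begin{theorem}\label{main}
Let $0<a<1/2$. There are positive constants $C,c,N_0$, depending only on $a$,
such that the following holds for every nonempty finite set $T\subset[a,1-a]$.

\smallskip
\noindent\textup{(i)} Some extension of the probability space of
$U_1,U_2,\ldots$ carries a Kiefer process $K$ such that
\begin{equation}\label{upper}
\max_{t\in T}\|\sqrt n\,\beta_n(t)-K(t,n)\|_p\le Cp^3\rho_n(d),
\qquad n\ge1,\ p\ge2.
\end{equation}
In particular, for each $t\in(0,1)$ there is a standard Wiener process $w$ with
\begin{equation}\label{upper-as}
\sqrt n\,\beta_n(t)-\sqrt{t(1-t)}\,w(n)=O(n^{1/8}\log^3n)\quad\text{a.s.}
\end{equation}

\noindent\textup{(ii)} For every Kiefer process $K$ on any extension, and every
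$N\ge\max(N_0,d^{-2})$,
\begin{equation}\label{lower}
\max_{t\in T}\max_{n\le N}\|\sqrt n\,\beta_n(t)-K(t,n)\|_2\ge c\,\rho_N(d).
\end{equation}

\noindent\textup{(iii)} For every $t\in(0,1)$ and every standard Wiener process
$w$ on any extension,
\begin{equation}\label{lower-p}
\lim_{\kappa\downarrow0}\limsup_{N\to\infty}
\PP\Bigl\{\max_{n\le N}\bigl|\sqrt n\,\beta_n(t)-\sqrt{t(1-t)}\,w(n)\bigr|
\le\kappa N^{1/8}\Bigr\}=0.
\end{equation}
In particular, the difference in \eqref{upper-as} is $o(n^{1/8})$ with
probability zero.
\end{theorem}

\begin{remark}
For $m\ge2$ equally spaced levels from $a$ to $1-a$, the best
root-mean-square error up to time $N$ has exact order
\[
N^{1/8}\min(m,\sqrt N)^{1/4}
\]
as $N\to\infty$, uniformly in $m$. When the spacing is below $N^{-1/2}$, the
lower bound follows by applying \eqref{lower} to two grid points at a distance
between $N^{-1/2}$ and $2N^{-1/2}$. The obstruction found by Deheuvels therefore
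needs of the order of $\sqrt N$ grid points. Similarly, the choice $T=\{t-s,t\}$
gives the exact order $N^{1/8}s^{-1/4}$ for the pair
$\sqrt n(\beta_n(t),\beta_n(s;t))$ when $s\ge N^{-1/2}$.
\end{remark}

\begin{remark}
By \cite{K67}, $n^{1/4}\{\alpha_n(t)-\beta_n(t)\}$ has a nondegenerate limit
law. Hence no Gaussian process approximates both $\sqrt n\,\alpha_n(t)$ and
$\sqrt n\,\beta_n(t)$ with error $o_{\PP}(n^{1/4})$. The improvement in
\eqref{upper} requires giving up a common approximating process.
\end{remark}

\begin{remark}
The process $K$ in \textup{(i)} depends on $T$, but not on $p$ or on a time
horizon. The moment bounds \eqref{upper} and \eqref{lower} match without
logarithmic factors. We do not determine the exact logarithmic factor in the
almost sure rate.
\end{remark}

\section{Application to Censored Quantile Estimation}\label{S2}

\noindent Consider i.i.d.\ nonnegative lifetimes with continuous distribution
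function $F$, censored on the right by independent i.i.d.\ times with continuous
distribution function $G$. Put $1-H:=(1-F)(1-G)$ and
\[
\cC(x):=\int_0^x\frac{dF}{(1-F)^2(1-G)}.
\]
Fix $t\in(0,1)$ and $x_t$ with $F(x_t)=t$ and $G(x_t)<1$. Assume that, near
$x_t$, $G$ is Lipschitz and $F$ has a positive Lipschitz density $f$. Let
$\widehat F_n$ be the Kaplan--Meier estimator and
$\widehat x_n:=\inf\{x:\widehat F_n(x)\ge t\}$.

\smallskip
\noindent We show that, on an extension, there is a standard Wiener process $w$
with
\begin{equation}\label{km}
nf(x_t)(x_t-\widehat x_n)=(1-t)\,\cC(x_t)^{1/2}w(n)+O(n^{1/8}\log^3n)
\quad\text{a.s.},
\end{equation}
and that for every Wiener process the remainder is $o(n^{1/8})$ with probability
zero. The idea is to couple $\widehat x_n$ with an uncensored uniform quantile
at another level.

\smallskip
\noindent Write $\widetilde O(u_n)$ for a quantity that is almost surely
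$O(u_n\log^kn)$ for some $k$. Take $x_1>x_t$ with $H(x_1)<1$. By
\cite{BCH88,MR88}, there is a Brownian sheet $\cS_0$ such that
\begin{equation}\label{bch}
\sup_{0\le x\le x_1}\bigl|n\{\widehat F_n(x)-F(x)\}
-\{1-F(x)\}\cS_0(\cC(x),n)\bigr|=O(\log^2n)\quad\text{a.s.}
\end{equation}
By Gaussian tail bounds and the Borel--Cantelli lemma, every Brownian sheet
$\cS$ satisfies
\begin{equation}\label{modulus}
|\cS(z,n)-\cS(z',n)|=O\bigl(\{(1+n|z-z'|)\log n\}^{1/2}\bigr)\quad\text{a.s.},
\end{equation}
uniformly for $z,z'$ in a bounded interval.

\smallskip
\noindent The Gaussian process in \eqref{bch} is continuous, so the jumps of
$\widehat F_n$ on $[0,x_1]$ are $\widetilde O(n^{-1})$. Hence
$\widehat x_n-x_t=\widetilde O(n^{-1/2})$ and
$\widehat F_n(\widehat x_n)=t+\widetilde O(n^{-1})$. Put
\[
\lambda:=1-H(x_t),\qquad z_0:=\lambda^2\cC(x_t),\qquad
Y_n:=\{1-G(x_t)\}f(x_t)(x_t-\widehat x_n),
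\]
and define the Brownian sheet $\cS(z,x):=\lambda\cS_0(z/\lambda^2,x)$. The
functions $F$ and $\cC$ have Lipschitz derivatives near $x_t$, and
$\cC'(x_t)(\widehat x_n-x_t)=-Y_n/\lambda^2$. Evaluating \eqref{bch} at
$\widehat x_n$ and using \eqref{modulus}, we get
\begin{equation}\label{implicit}
nY_n=\cS(z_0-Y_n,n)+\widetilde O(1).
\end{equation}

\noindent Since $\cC\le H/(1-H)$, we have $0<z_0\le\lambda(1-\lambda)\le1/4$.
Choose $t^*\in(0,1)$ with $t^*(1-t^*)=z_0$. Then
\[
K^\circ(u,x):=\frac{1-u}{1-t^*}\,\cS\Bigl(\frac{(1-t^*)^2u}{1-u},x\Bigr)
\]
is a Kiefer process. The first argument of $\cS$ has value $z_0$ and derivative
$1$ at $u=t^*$. Attach to $K^\circ$ a uniform sample satisfying \eqref{kmt}, and
put $Y_n^*:=t^*-V_n(t^*)$. Because
$nY_n^*=\sqrt n\,\alpha_n(t^*-Y_n^*)+O(1)$, the sequence $Y_n^*$ also satisfies
\eqref{implicit}. By \eqref{modulus}, the difference $D_n:=n|Y_n-Y_n^*|$ obeys
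$D_n=O(\sqrt{D_n\log n})+\widetilde O(1)$. Therefore
\[
nY_n=\sqrt n\,\beta_n(t^*)+\widetilde O(1).
\]
Parts (i) and (iii) of Theorem~\ref{main}, at the level $t^*$, now give
\eqref{km} and its optimality.

\section{Proof of Theorem~\ref{main}}\label{S3}

\noindent We write $A\lesssim B$ when $A\le CB$ with $C$ depending only on $a$.
Throughout, $p\ge2$. All random elements take values in standard Borel spaces.
Couplings with a common marginal can therefore be glued, and the result can be
realized on an extension of the given space. The first subsection proves (i),
and the second proves (iii) and (ii).

\subsection{Construction of the coupling}\mbox{}

\step{Step 1: Reduction to a Brownian motion in a Gaussian environment.}
This step is a moment version, at fixed levels, of the approximation by a second
iterated Kiefer process in \cite{D00}. We use the inverted time $v=1/n$.

Let $y=(y_1,\ldots,y_m)$ be a Brownian motion with covariance matrix
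$\Sigma=(t_i\wedge t_j-t_it_j)$. Then
\begin{equation}\label{sigma}
\frac a2\le\Sigma_{ii}\le1,\qquad
(\Sigma^{-1})_{ii}=\frac1{t_i-t_{i-1}}+\frac1{t_{i+1}-t_i}\le\frac2d.
\end{equation}
Let $\cS$ be an independent Brownian sheet. Denote by $\bar y(\cdot,v)$ and
$\bar\cS(\cdot,v)$ the linear interpolations, at $t_0,\ldots,t_{m+1}$, of the
values $0,y_1(v),\ldots,y_m(v),0$ and of $\cS(\cdot,v)$. By the Markov property
of the Brownian bridge,
\begin{equation}\label{complete}
k:=\bar y+\cS-\bar\cS
\end{equation}
is a Kiefer process. So is $K^\circ(u,x):=xk(u,1/x)$. Couple the sample with
$K^\circ$ as in \eqref{kmt}, and set $k(u,v)=0$ for $u\notin[0,1]$.

For $|z|\le d/2$, put $W_i(z,v):=\cS(t_i-z,v)-\cS(t_i,v)$. Continue these
processes to all $z\in\mathbb R$ with independent noise. Then $W_1,\ldots,W_m$
are independent two-sided Brownian sheets, independent of $y$. Set
\[
E_i(z,v):=k(t_i-z,v)-y_i(v)-W_i(z,v).
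\]
On each of $[-d/2,0]$ and $[0,d/2]$ this is a linear function of $z$, with a
centered Gaussian slope of variance at most $2v/d$. Using the Brownian maximal
inequality when $\ell>d/2$, we obtain for all $\ell>0$
\begin{equation}\label{Ebound}
\Bigl\|\sup_{|z|\le\ell}|E_i(z,v)|\Bigr\|_p
\lesssim\sqrt{pv}\,\min(\ell^{1/2},\ell^{3/4}d^{-1/4}).
\end{equation}

We need to evaluate such processes at random points. Suppose that a process $P$
satisfies $\|\sup_{|z|\le\ell}|P(z)|\|_{2p}\le A\ell^\nu$ for all $\ell>0$, where
$\nu\in\{1/2,3/4\}$. Then, for any random variable $Y$ and any $\ell>0$,
\begin{equation}\label{peel}
\|P(Y)\|_p\lesssim A\ell^\nu(1+\|Y\|_{2p}/\ell).
\end{equation}
This follows from H\"older's inequality and
\[
|P(Y)|\le(1+2|Y|/\ell)\sum_{j\ge0}2^{-j}\sup_{|z|\le2^j\ell}|P(z)|.
\]

Let $v=1/n$, $Y:=t_i-V_n(t_i)$, and
\[
\rho:=\rho_n(d)/n=\min(v^{7/8}d^{-1/4},v^{3/4})\ge v^{7/8}.
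\]
The Dvoretzky--Kiefer--Wolfowitz inequality gives $\|Y\|_p\lesssim\sqrt{pv}$.
Since $|nY-\sqrt n\,\alpha_n(t_i-Y)|\le1$, relations \eqref{kmt},
\eqref{Ebound}, and \eqref{peel} with $\ell=\sqrt v$ yield
\[
\|Y-y_i(v)-W_i(Y,v)\|_p\lesssim p\rho,\qquad \|W_i(Y,v)\|_p\lesssim pv^{3/4}.
\]
Hence $\|Y-y_i(v)\|_p\lesssim pv^{3/4}$. By independence,
$z\mapsto W_i(y_i(v)+z,v)-W_i(y_i(v),v)$ has the law of $W_i(\cdot,v)$. Applying
\eqref{peel} to it with $\ell=v^{3/4}$ gives
\begin{equation}\label{model}
\|t_i-V_n(t_i)-y_i(v)-W_i(y_i(v),v)\|_p\lesssim p^{3/2}\rho.
\end{equation}

Put $\eta:=\sqrt d\le1$. In Steps 2--4 we couple $(y,W)$ with a process $y'$,
distributed as $y$, so that for all $i$, all $p\ge2$ and all $v>0$,
\begin{equation}\label{goal}
\|y_i(v)+\eta W_i(y_i(v),v)-y_i'(v)\|_p\lesssim p^3\eta\min(v^{7/8},v^{3/4}).
\end{equation}
This suffices. Indeed, apply \eqref{goal} to the processes $d^{-1}y(d^2v)$ and
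$d^{-3/2}W_i(dz,d^2v)$, which have the same joint law as $(y,W)$. After scaling
back, we obtain a copy $y''$ of $y$ with
\[
\|y_i(v)+W_i(y_i(v),v)-y_i''(v)\|_p\lesssim p^3\min(v^{7/8}d^{-1/4},v^{3/4}).
\]
The process $x\mapsto xy''(1/x)$ is again a Brownian motion with covariance
$\Sigma$. Complete it to a Kiefer process $K$ as in \eqref{complete}. Then
\eqref{model} gives \eqref{upper}. Markov's inequality with $p=\log n$ and the
Borel--Cantelli lemma give \eqref{upper-as}.

\step{Step 2: A generator that preserves the law of $y$.}
The \emph{nodes} of a dyadic interval $I=[I^-,I^+]\subset[0,1]$ are its
endpoints and its midpoint $I^0$. Let $\Lambda_I$ be the tent function of height
one on $I$, and put
\[
\Delta_If:=f(I^0)-\tfrac12\{f(I^-)+f(I^+)\}.
\]
In the L\'evy--Ciesielski expansion
$y(v)=vy(1)+\sum_I\Lambda_I(v)\Delta_Iy$ on $[0,1]$, the coefficients are
independent, and $\Delta_Iy$ has law $\mathcal N(0,|I|\Sigma/4)$. Define
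\[
\cT:=\{I:|I|\ge(I^-)^{3/2}\},\qquad \cT_L:=\{I\in\cT:|I|\ge2^{-L}\}.
\]
Both families contain the dyadic ancestors of their members. The members of
$\cT$ of length $h$ are consecutive, and their number is
\begin{equation}\label{count}
M_h=\lfloor h^{-1/3}\rfloor+1\le2h^{-1/3}.
\end{equation}
Every dyadic interval has $I^-=0$ or $I^+\le2I^-$. In both cases,
\begin{equation}\label{tree}
v\in I\in\cT\quad\Longrightarrow\quad
|I|\ge(v/2)^{3/2}\ \text{ and }\ \Lambda_I(v)I^+\le2v.
\end{equation}

Fix $L$, and let $\gamma$ be the law of the finite Gaussian vector
$\xi:=(y(1),(\Delta_Iy)_{I\in\cT_L})$. The values of $y$ at the nodes of members
of $\cT_L$ are linear functions of $\xi$. Let $\partial_J^i$ denote
differentiation with respect to the coordinate $\Delta_Jy_i$. Gaussian
integration by parts reads
\[
\E\,\partial_J^if=\E\,g_J^if,\qquad g_J^i:=4(\Sigma^{-1}\Delta_Jy)_i/|J|.
\]
By \eqref{sigma}, $g_J^i$ is centered Gaussian with variance at most
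$8/(\eta^2|J|)$.

Let $\cH:=L^2(\mathbb R\times\mathbb R_+)$. Let $\chi(z,v)\in\cH$ be
$\operatorname{sgn}z$ times the indicator of the rectangle with opposite corners
$(0,0)$ and $(z,v)$. Then
\[
\langle\chi(z,v),\chi(z',v')\rangle=(v\wedge v')R(z,z'),\qquad
R(z,z'):=\tfrac12(|z|+|z'|-|z-z'|),
\]
which is the covariance of $W_i$. For $I,J\in\cT_L$, set
\[
\varphi_I^i:=\Delta_I\bigl[v\mapsto\chi(y_i(v),v)\bigr],\qquad
A_{IJ}^i:=\langle\varphi_I^i,\varphi_J^i\rangle.
\]
Each $A^i_{IJ}$ is a Lipschitz function of $\xi$, and its derivatives are
understood almost everywhere. Let $w_{IJ}$ equal $1$, $1/2$ or $0$ according as
$|J|>|I|$, $|J|=|I|$ or $|J|<|I|$. Define
\begin{align*}
b_I^i&:=-\eta^2\sum_{J\in\cT_L}w_{IJ}
\bigl(g_J^iA_{IJ}^i-\partial_J^iA_{IJ}^i\bigr),\\
\mathcal Lf&:=\frac{\eta^2}2\sum_{i,I,J}A_{IJ}^i\,\partial_I^i\partial_J^if
+\sum_{i,I}b_I^i\,\partial_I^if.
\end{align*}
Since $A^i$ is symmetric and $w_{IJ}+w_{JI}=1$, the second-order part equals
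$\eta^2\sum w_{IJ}A^i_{IJ}\partial^i_J\partial^i_If$. One integration by parts
in $\partial_J^i$ shows that
\begin{equation}\label{invariant}
\int\mathcal Lf\,d\gamma=0,\qquad f\in C_c^2.
\end{equation}

\step{Step 3: Estimate of the drift.}
We prove that, under $\gamma$ and uniformly in $L$,
\begin{equation}\label{drift}
\|b_I^i\|_p\lesssim p^3\eta\,I^+|I|^{-1/12}.
\end{equation}
Fix $i$ and $I$, omit the superscript $i$, and put
$\zeta_J:=g_JA_{IJ}-\partial_JA_{IJ}$. By \eqref{count} and summation of a
geometric series, it is enough to show that, for each dyadic $h\in[|I|,1]$,
\begin{equation}\label{level}
\Bigl\|\sum_{J\in\cT,\,|J|=h}\zeta_J\Bigr\|_p\lesssim p^3\eta^{-1}I^+M_h^{1/4}.
\end{equation}

\smallskip
\noindent\emph{Pointwise bounds.}
Let $\omega_J$ be the diameter of the three values of $y_i$ at the nodes of $J$,
and let $y^*$ be the largest value of $|y_i|$ at the nodes of $I$. For $|J|=h$,
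put
\[
\Theta:=1+\frac{\omega_I}{\sqrt{|I|}}+\frac{y^*}{\sqrt{I^+}},\qquad
G_J:=1+\eta\sqrt h\,|g_J|+\frac{\omega_J}{\sqrt h}.
\]
Then $\|\Theta\|_p+\|G_J\|_p\lesssim\sqrt p$, and $G_J$ depends only on the
increments of $y$ on $J$. Write
\[
F(z,v):=\langle\varphi_I,\chi(z,v)\rangle
=\Delta_I\bigl[u\mapsto(u\wedge v)R(y_i(u),z)\bigr],
\]
so that $A_{IJ}=\Delta_J[v\mapsto F(y_i(v),v)]$. Since $R$ is $1$-Lipschitz in
each variable,
\begin{equation}\label{F0}
|F|\le2I^+\omega_I+|I|y^*\le3I^+\Theta\sqrt{|I|}.
\end{equation}
Moreover,
\begin{equation}\label{Fv}
|\partial_vF|\le\omega_I\ \text{ for }v<I^-,\qquad
\partial_vF=0\ \text{ for }v>I^+.
\end{equation}
With $\psi(x):=(1+|x|)^{-1}$, we also have
\begin{equation}\label{Fz}
|\partial_zF(z,v)|\le2I^+\Theta\,\psi\Bigl(\frac{z-y_i(I^-)}{\sqrt h}\Bigr).
\end{equation}
To see this, suppose first that $z$ lies in the convex hull of the values of
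$y_i$ at the nodes of $I$. Then $|\partial_zF|\le2I^+$, and the factor $\psi$ is
at least $1/\Theta$. Outside this hull, $\partial_zR(y_i(u),z)$ is the same at
the three nodes $u$, so $|\partial_zF|\le|I|$. The derivative vanishes if
$|z|>y^*$. If $|z|\le y^*$, the factor $\psi$ is at least
$(1+2y^*/\sqrt{|I|})^{-1}\ge|I|/(2I^+\Theta)$. This proves \eqref{Fz}.

\smallskip
\noindent\emph{The interval containing $I$.}
Let $J_0$ be the dyadic interval of length $h$ that contains $I$. By \eqref{F0},
$|A_{IJ_0}|\le6I^+\Theta\sqrt h$. Also, $A_{IJ_0}$ is a combination of nine
terms $(u\wedge v)R(y_i(u),y_i(v))$ with $u\le I^+$, and
$|\partial_{J_0}y_i(\cdot)|\le1$. Hence $|\partial_{J_0}A_{IJ_0}|\lesssim I^+$
and
\begin{equation}\label{ancestor}
\|\zeta_{J_0}\|_p\lesssim p\,\eta^{-1}I^+.
\end{equation}

\noindent\emph{The other intervals.}
Let $J\ne J_0$ have length $h$. Among the nodes of $I$ and $J$, the coefficient
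$\Delta_Jy$ affects only the value at $J^0$. Thus
\begin{equation}\label{dA}
\partial_JA_{IJ}=(\partial_zF)(y_i(J^0),J^0).
\end{equation}
Condition on all coordinates of $\xi$ except the $\Delta_Jy$ with $|J|=h$ and
$J\ne J_0$. Each corresponding $\zeta_J$ is then a function of its own
$\Delta_Jy$, and is centered by integration by parts. Conditional symmetrization
and Khinchin's inequality give
\begin{equation}\label{MZ}
\Bigl\|\sum_{J\ne J_0}\zeta_J\Bigr\|_p
\lesssim\sqrt p\,\Bigl\|\Bigl(\sum_{J\ne J_0}\zeta_J^2\Bigr)^{1/2}\Bigr\|_p.
\end{equation}

We treat the two sides of $J_0$ separately. On one side, number the intervals
$J_1,J_2,\ldots$ moving away from $J_0$. Let $e_{k-1}$ and $e_k$ be the near and
far endpoints of $J_k$, and put
\[
S_k:=\{y_i(e_k)-y_i(I^-)\}/\sqrt h.
\]
We use \eqref{Fv}, \eqref{Fz}, \eqref{dA}, and the inequality
$\psi(x)\le(1+|x-x'|)\psi(x')$. They give
\begin{equation}\label{zeta}
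|\zeta_{J_k}|\lesssim\eta^{-1}\Theta\Bigl(I^+G_{J_k}^3\psi(S_{k-1})
+G_{J_k}\sqrt{h|I|}\;\I\{J_k^+\le I^-\}\Bigr).
\end{equation}
At most $I^+/h$ of the intervals lie to the left of $I$. Hence
\begin{equation}\label{left}
\Bigl\|\sum_kG_{J_k}^2h|I|\,\I\{J_k^+\le I^-\}\Bigr\|_p\lesssim p\,(I^+)^2.
\end{equation}

It remains to sum $\Xi_k:=G_{J_k}^6\psi(S_{k-1})^2$. Let $\cF_k$ be generated by
$S_0$ and the increments of $y$ on $J_1,\ldots,J_k$. On either side, $(S_k)$ is
a Gaussian random walk in this filtration, with step variance
$\Sigma_{ii}\ge a/2$. The variable $G_{J_k}$ is independent of $\cF_{k-1}$.
Since $\psi^2$ is integrable,
\[
\E\Bigl[\sum_{k>j}\Xi_k\Bigm|\cF_j\Bigr]
\lesssim1+\sum_{l=1}^{M_h}l^{-1/2}\lesssim\sqrt{M_h}.
\]
Garsia's lemma \cite{G73} states that nonnegative adapted variables with
$\E[\sum_{k\ge j}\Xi_k\mid\cF_j]\le\E[Z\mid\cF_j]$ for all $j$ satisfy
$\|\sum_k\Xi_k\|_p\le p\|Z\|_p$. We may take
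$Z=C\sqrt{M_h}+\max_kG_{J_k}^6$. As
$\|\max_kG_{J_k}^6\|_p\lesssim p^3M_h^{1/p}$, we get
\begin{equation}\label{occupation}
\Bigl\|\sum_k\Xi_k\Bigr\|_p\lesssim p^4\sqrt{M_h}.
\end{equation}
By \eqref{zeta}--\eqref{occupation} and H\"older's inequality, the right-hand
side of \eqref{MZ} is at most a constant times
\[
\sqrt p\;\eta^{-1}\|\Theta\|_{2p}\,I^+p^2M_h^{1/4}
\lesssim p^3\eta^{-1}I^+M_h^{1/4}.
\]
Together with \eqref{ancestor}, this proves \eqref{level} and hence
\eqref{drift}.

\step{Step 4: Running the diffusion and completion of the proof of (i).}
We use the superposition principle \cite[Theorem~2.5]{T16} in its stationary
form. Suppose that a diffusion operator on a Euclidean space has Borel,
$\gamma$-integrable coefficients and satisfies \eqref{invariant}. Then its
martingale problem has a continuous solution $(\xi^\theta)_{0\le\theta\le1}$ in
which every $\xi^\theta$ has law $\gamma$. No ellipticity is required.

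In our case the coordinate $y(1)$ is constant in $\theta$. Write the diffusion
matrix of the other coordinates as $\Phi\Phi^*$, where $\Phi$ maps
$(f_i)\in\cH^m$ to $(\eta\langle\varphi^i_I,f_i\rangle)_{i,I}$. Let $\mathcal M$
be their martingale part, $\Phi^\dagger$ the pseudoinverse of $\Phi$, and $\cW'$
an independent cylindrical Wiener process on $\cH^m$. By L\'evy's
characterization,
\[
d\cW:=\Phi^\dagger d\mathcal M+(\mathrm{Id}-\Phi^\dagger\Phi)\,d\cW'
\]
defines a cylindrical Wiener process $\cW=(\cW^1,\ldots,\cW^m)$, and
$d\mathcal M=\Phi\,d\cW$.

Draw the remaining L\'evy--Ciesielski coefficients and the increments after time
$1$ independently, and keep them fixed in $\theta$. We obtain paths $y^\theta$,
each distributed as $y$, such that
\begin{equation}\label{sde}
d(\Delta_Iy_i^\theta)=\eta\langle\varphi_I^i(\xi^\theta),d\cW^i_\theta\rangle
+b_I^i(\xi^\theta)\,d\theta,\qquad I\in\cT_L.
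\end{equation}
Let $W_i(z,v)$ be a continuous version of $\cW_1^i(\chi(z,v))$. These are
independent Brownian sheets, independent of $y^0$. Put
$\chi^\theta(v):=\chi(y_i^\theta(v),v)$. Since $y^0$ is known at $\theta=0$,
\begin{equation}\label{frozen}
W_i(y_i^0(v),v)=\int_0^1\langle\chi^0(v),d\cW^i_\theta\rangle.
\end{equation}
We verify \eqref{goal} for $y=y^0$ and $y'=y^1$.

Let $2^{-2L/3}\le v\le1$. Let $I_v$ be the largest dyadic interval outside
$\cT_L$ with $I_v^-<v\le I_v^+$. Then $|I_v|\le v^{3/2}$. If $f(0)=0$, then
\[
\sum_{I\in\cT_L}\Lambda_I(v)\Delta_If=\Pi f-vf(1),
\]
where $\Pi f$ is the value at $v$ of the linear interpolation of $f$ between the
endpoints of $I_v$. We have
\[
\|\chi(z,v)-\chi(z',v')\|_{\cH}\le(v|z-z'|)^{1/2}+(|z'||v-v'|)^{1/2}.
\]
Since each $y^\theta$ is a Brownian motion, it follows that
\[
\Bigl\|\,\Bigl\|\sum_{I\in\cT_L}\Lambda_I(v)\varphi_I^i(\xi^\theta)
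-\chi^\theta(v)\Bigr\|_{\cH}\Bigr\|_p\lesssim p^{1/4}v^{7/8}.
\]
Since each $\xi^\theta$ has law $\gamma$, relations \eqref{drift} and
\eqref{tree} give
\[
\Bigl\|\sum_{I\in\cT_L}\Lambda_I(v)b_I^i(\xi^\theta)\Bigr\|_p
\lesssim p^3\eta\,v\sum_{I\in\cT:\,v\in I}|I|^{-1/12}\lesssim p^3\eta\,v^{7/8}.
\]
We now sum \eqref{sde} against $\Lambda_I(v)$ and apply the
Burkholder--Davis--Gundy inequality, whose constant for continuous martingales
is $O(\sqrt p)$. For all $\theta\le1$,
\begin{equation}\label{almost}
\Bigl\|y_i^\theta(v)-y_i^0(v)
-\eta\int_0^\theta\langle\chi^{\theta'}(v),d\cW^i_{\theta'}\rangle\Bigr\|_p
\lesssim p^3\eta\,v^{7/8}.
\end{equation}
As $\|\chi^\theta(v)\|_{\cH}^2=v|y_i^\theta(v)|$, this implies
$\|y_i^\theta(v)-y_i^0(v)\|_p\lesssim p^3v^{3/4}$. Next,
$\|\chi^\theta(v)-\chi^0(v)\|_{\cH}^2=v|y_i^\theta(v)-y_i^0(v)|$, so
\[
\Bigl\|\int_0^1\langle\chi^\theta(v)-\chi^0(v),d\cW^i_\theta\rangle\Bigr\|_p
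\lesssim p^2v^{7/8}.
\]
With \eqref{frozen} and \eqref{almost}, this proves \eqref{goal} for
$2^{-2L/3}\le v\le1$. For $v\ge1$ we have $y^1(v)=y^0(v)$, and \eqref{goal}
follows from $\|W_i(y_i^0(v),v)\|_p\lesssim pv^{3/4}$.

Finally, let $L\to\infty$. The laws of $(y^0,W)$ and of $y^1$ do not depend on
$L$, so the joint laws are tight for locally uniform convergence. The random
variable in \eqref{goal} is a continuous function of $(y^0,W,y^1)$. By Fatou's
lemma, any limit law satisfies \eqref{goal} for all $v>0$. This proves (i).

\subsection{Optimality of the rates}\mbox{}

\step{Step 1: Rescaling.}
Let $t\in[a,1-a]$ and $\varepsilon:=N^{-1/4}$. For $1\le\tau\le3$, put
$n(\tau):=\lceil N/\tau\rceil$ and
\[
x(\tau):=\sqrt N\{V_{n(\tau)}(t)-t\},\qquad
b(\tau):=-\tau N^{-1/2}K(t,N/\tau).
\]
For (iii), read $K(t,\cdot)=\sqrt{t(1-t)}\,w$. By time inversion, $b$ is a
Brownian motion with variance parameter $t(1-t)$, restricted to $[1,3]$. With
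$n=n(\tau)$,
\begin{equation}\label{transfer}
|x(\tau)-b(\tau)|\le3N^{-1/2}|\sqrt n\,\beta_n(t)-K(t,n)|+|b(N/n)-b(\tau)|.
\end{equation}
The last term has $L^2$ norm $O(N^{-1/2})$. Note also that
$N^{-1/2}N^{1/8}=\varepsilon^{3/2}$.

\step{Step 2: One level.}
Put $\delta_1:=\int_1^2|x-b|\,d\tau$ and fix $p_0>0$. We find $\kappa>0$ such
that
\begin{equation}\label{one}
\PP\{\delta_1\le\kappa\varepsilon^{3/2}\}\le4p_0
\end{equation}
for all large $N$. Both $\kappa$ and the threshold for $N$ depend only on $p_0$
and $a$.

For a function $f$ on $[1,2]$, let $Q_f$ be the quantile function of its
occupation measure. The monotone coupling minimizes the mean distance, so
\begin{equation}\label{contract}
\int_0^1|Q_x-Q_b|\le\delta_1.
\end{equation}
Let $q$ be uniform on $(0,1)$ and independent of everything else. Let
$r:=c_1\varepsilon$, with $c_1>0$ to be chosen. On the event $r<q<1-r$, set
\[
D^+f:=Q_f(q+r)-Q_f(q),\qquad D^-f:=Q_f(q)-Q_f(q-r).
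\]

\noindent\emph{The Brownian path.}
We claim that there is $M=M(p_0,a)\ge3/p_0$ such that, for all small $r$, with
probability at least $1-p_0$,
\begin{equation}\label{smooth}
r<q<1-r,\qquad D^+b\ge r/M,\qquad|D^+b-D^-b|\le Mr^{3/2}.
\end{equation}
Let $\ell$ be the continuous occupation density of $b$ on $[1,2]$. Given $b$,
the point $z_*:=Q_b(q)$ has density $\ell$. Hence $\ell(z_*)$ is positive and
finite, and $1/M_1\le\ell(z_*)\le M_1$ with probability at least $1-p_0/3$ for
some $M_1=M_1(p_0,a)$. Put
\[
\omega(z):=\sup_{|u|\le2M_1r}|\ell(z+u)-\ell(z)|.
\]
We use the standard estimates $\|\ell(z)-\ell(z')\|_4\lesssim|z-z'|^{1/2}$ and
$\int\|\ell(z)\|_2\,dz\lesssim1$; see \cite[Chapter~VI]{RY99}. By Kolmogorov's
criterion, the first gives $\sup_z\|\omega(z)\|_2\lesssim\sqrt{M_1r}$. Therefore
\[
\E\,\omega(z_*)=\int\E[\ell(z)\omega(z)]\,dz\lesssim\sqrt{M_1r}.
\]
Thus $\omega(z_*)\le M_2\sqrt r$ with probability at least $1-p_0/3$, for some
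$M_2=M_2(p_0,a)$. On these two events and for small $r$,
\[
D^\pm b=\frac r{\ell(z_*)}\bigl\{1+O(M_1M_2\sqrt r)\bigr\}.
\]
This proves \eqref{smooth}.

By \eqref{contract} and Markov's inequality in $q$, we have
$|Q_x-Q_b|\le M\delta_1$ at $q$ and $q\pm r$, outside a further event of
probability at most $3/M\le p_0$. For large $N$ it follows that
$\PP\{\delta_1\le\kappa\varepsilon^{3/2}\}\le2p_0+\PP(\mathcal E)$, where
\[
\mathcal E:=\Bigl\{r<q<1-r,\ D^+x\ge\frac r{2M},\ |D^+x-D^-x|\le u_0\Bigr\}
\]
and $u_0:=Mr^{3/2}+4M\kappa\varepsilon^{3/2}$.

\smallskip
\noindent\emph{The sample.}
The event $\mathcal E$ does not involve the coupling. For $n\le N$, $V_n(t)$ is
an order statistic of $U_1,\ldots,U_N$ whose index is determined by the ranks,
and the ranks are independent of the order statistics. Hence
\[
Q_x(q+jr)=\sqrt N(U_{k_j:N}-t),\qquad j=-1,0,1,
\]
with indices $k_{-1}\le k_0\le k_1$ independent of the order statistics.

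Use the R\'enyi representation $U_{k:N}=\Gamma_k/\Gamma_{N+1}$, where the
$\Gamma_k$ are partial sums of independent standard exponentials. Given the
indices, the variables $\Gamma^+:=\Gamma_{k_1}-\Gamma_{k_0}$ and
$\Gamma^-:=\Gamma_{k_0}-\Gamma_{k_{-1}}$ are independent. On
$\mathcal E\cap\{N/2\le\Gamma_{N+1}\le2N\}$,
\[
\Gamma^+\ge\frac{r\sqrt N}{4M},\qquad|\Gamma^+-\Gamma^-|\le2u_0\sqrt N.
\]
A gamma density of integer shape is at most $Cu^{-1/2}$ at $u$, uniformly in the
shape, because $\max_ke^{-u}u^k/k!\le Cu^{-1/2}$. Consequently,
\[
\PP(\mathcal E)\le o(1)+C\frac{u_0\sqrt M}{\varepsilon\sqrt r}
\le o(1)+CM^{3/2}\bigl(c_1+4\kappa c_1^{-1/2}\bigr).
\]
Choosing first $c_1$ and then $\kappa$ small proves \eqref{one}.

Relations \eqref{one} and \eqref{transfer} give \eqref{lower-p}. If the error is
$o(n^{1/8})$, then for every $\kappa>0$ the event in \eqref{lower-p} occurs for
all large $N$. Fatou's lemma now completes the proof of (iii). Taking $p_0=1/8$
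in \eqref{one} also gives, for large $N$,
\[
\max_{n\le N}\|\sqrt n\,\beta_n(t)-K(t,n)\|_2\gtrsim N^{1/8}.
\]
This proves (ii) whenever $d\ge s_0$, for any fixed $s_0=s_0(a)>0$.

\step{Step 3: Two neighboring levels and completion of the proof.}
Suppose that $d<s_0<a$ and $N\ge d^{-2}$. Then $T$ contains levels $t$ and
$t'=t-s$ with $s=d\in[\varepsilon^2,s_0]$. Define $x',b'$ from $t'$ as in
Step~1. The pair $(b,b')$ is a two-dimensional Brownian motion, and $b-b'$ has
variance parameter $s(1-s)$. Put
\[
\delta_2:=\sup_{1\le\tau\le3}
\bigl(\|x(\tau)-b(\tau)\|_2+\|x'(\tau)-b'(\tau)\|_2\bigr).
\]
For constants $A\ge1$ and $0<c_1\le1/(2A)$, to be chosen anew, set
\[
r:=\frac{c_1\varepsilon}{\sqrt s}\le\frac12,\qquad h:=Ar^2\le1,\qquad
\mu:=r\sqrt N,\qquad\sigma:=\frac r{\sqrt\mu}=\varepsilon\sqrt r.
\]
Note that $\mu\ge c_1N^{1/4}$. We prove that $\delta_2\gtrsim\sigma$, and may
assume that $\delta_2\le\sigma$. Until $A$ and $c_1$ are chosen, implied
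constants do not depend on them, although the threshold for $N$ may.

\smallskip
\noindent\emph{Cells.}
For integers $|j|\le1/r$, consider the cells $C_j:=t+N^{-1/2}[jr,(j+1)r)$. For
large $N$ they lie in $(0,1)$. Let $k_j$ be the number of $U_1,\ldots,U_N$ in
$C_j$. Its mean is $\mu$. By Chernoff's bound, all $k_j$ lie in $[\mu/2,2\mu]$
except with probability at most $N^{-2}$. Let $u_i\in[0,1)$ be the relative
position of $U_i$ in its cell, and put
\[
Z_j:=\mu^{-1/2}\sum_{i\le N:\,U_i\in C_j}(u_i-\tfrac12),\qquad
f_j(z):=\bigl[(z/r-j)(j+1-z/r)\bigr]_+.
\]

Let $\cG$ be generated by the ranks of $U_1,\ldots,U_N$, the cell of each
observation, and the values of the observations outside the cells. Given $\cG$,
the cells contain independent vectors of uniform order statistics. Every sample
quantile with $n\le N$ is then an order statistic with a known index. Put
$\bar x(\tau):=\E[x(\tau)\mid\cG]$.

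The $l$th of $k$ uniform order statistics on $(0,1)$ has mean $u=l/(k+1)$ and
variance at most $1/k$. Its covariance with the sum of all $k$ is
$\frac{k+1}{2(k+2)}u(1-u)$. It follows that
\begin{equation}\label{cells}
\|\bar x(\tau)-b(\tau)\|_2\lesssim\sigma,\qquad
\E[Z_jx(\tau)\mid\cG]\ge\frac\sigma3f_j(\bar x(\tau)).
\end{equation}
For every sample quantile $V$ with $n\le N$, it also follows that
\begin{equation}\label{cov}
0\le\E[Z_j\sqrt N\,V\mid\cG]\le\sigma\,\I\{V\in C_j\}.
\end{equation}

Write $\nabla x(\tau):=(x-x')(\tau)-(x-x')(\tau+h)$, and define $\nabla b$ in
the same way. We compare the expectations of
\[
\Psi_x:=\sum_jZ_j\int_1^2f_j(\bar x(\tau))\nabla x(\tau)\,d\tau,\qquad
\Psi_b:=\sum_jZ_j\int_1^2f_j(b(\tau))\nabla b(\tau)\,d\tau.
\]

\noindent\emph{The sample.}
The factor $f_j(\bar x(\tau))$ is $\cG$-measurable and vanishes unless
$V_{n(\tau)}(t)\in C_j$. By \eqref{cells} and \eqref{cov},
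\begin{multline*}
\frac{\E\Psi_x}\sigma\ge\int_1^2\Bigl[\frac13\E\sum_jf_j(\bar x(\tau))^2
-\PP\{|x(\tau+h)-x(\tau)|\le r\}\\
-\PP\{|s\sqrt N+x(\tau)-x'(\tau)|\le r\}\Bigr]d\tau.
\end{multline*}
The density of $b(\tau)$ is bounded below on $[-2,2]$. Hence
$\E\sum_jf_j(b(\tau))^2\ge3c_0$ for some $c_0=c_0(a)>0$. Replacing $b$ by
$\bar x$ changes this expectation by $O(\sigma/r)=O(\mu^{-1/2})$. The first
probability is at most
\[
\PP\{|b(\tau+h)-b(\tau)|\le2r\}+4\delta_2^2/r^2\lesssim A^{-1/2}+\mu^{-1}.
\]
Since $s\sqrt N\ge1$ and $r\le1/2$, the second is at most
$4\|x(\tau)-x'(\tau)\|_2^2\lesssim s+\delta_2^2\lesssim s$. Thus
\begin{equation}\label{signal}
\E\Psi_x\ge\sigma\bigl\{c_0-C(A^{-1/2}+s+\mu^{-1/2})\bigr\}.
\end{equation}

\noindent\emph{The Brownian pair.}
The increment $\nabla b(\tau)$ is centered and independent of the past of
$(b,b')$ up to $\tau$. The variables $f_j(b(\tau))\nabla b(\tau)$ therefore have
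second moment $O(rsh)$, and are orthogonal at times at least $h$ apart. Their
integral has $L^2$ norm $O(h\sqrt{rs})$. There are $O(1/r)$ cells, and
$\|Z_j\|_2\le1$. Whatever the coupling, the Cauchy--Schwarz inequality gives
\begin{equation}\label{noise}
|\E\Psi_b|\lesssim r^{-1}h\sqrt{rs}=Ac_1\sigma.
\end{equation}

\noindent\emph{Comparison.}
Let $Z(z):=Z_j$ for $z\in[jr,(j+1)r)$, $|j|\le1/r$, and $Z(z):=0$ elsewhere.
Then
\[
|\Psi_x-\Psi_b|\le\int_1^2\Bigl[|Z(\bar x)|\,|\nabla x-\nabla b|
+\bigl(|Z(\bar x)|+|Z(b)|\bigr)\frac{|\bar x-b|}r|\nabla b|\Bigr]d\tau.
\]
Since $\E[Z_j^4\mid\cG]\lesssim(k_j/\mu)^2$, we have
$\|Z(\bar x(\tau))\|_4\lesssim1$. The time $O_j$ spent by $b$ in $[jr,(j+1)r)$
during $[1,2]$ satisfies $\|O_j\|_2\lesssim r$, and $\|Z_j\|_8\lesssim1$. Hence
\[
\E\int_1^2Z(b)^4\,d\tau=\sum_j\E[Z_j^4O_j]\lesssim1.
\]
Also, $\|\nabla x-\nabla b\|_2\le2\delta_2$ and
$\|\nabla b\|_4\lesssim\sqrt{sh}$. H\"older's inequality and \eqref{cells} yield
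\begin{equation}\label{compare}
\E|\Psi_x-\Psi_b|\lesssim\delta_2+\frac\sigma r\sqrt{sh}
=\delta_2+\sigma\sqrt{As}.
\end{equation}

Combining \eqref{signal}--\eqref{compare}, we obtain
\[
c_0\le C\bigl(\delta_2/\sigma+A^{-1/2}+Ac_1+\sqrt{As_0}+\mu^{-1/2}\bigr).
\]
Choose $A$ large, then $c_1$ and $s_0$ small, and finally $N_0$ large, all in
terms of $a$. It follows that
\[
\delta_2\gtrsim\sigma=c_1^{1/2}\varepsilon^{3/2}d^{-1/4}.
\]
By \eqref{transfer}, this gives \eqref{lower}. The proof of Theorem~\ref{main}
is complete. \qed

\end{document}
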